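# Telling neuronal assemblies from recurrent excitation via universal inequalities for population spike counts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the number of spikes recorded in one time bin from a linear excitatory (Hawkes) network. The network may have any size, connectivity and delays, any number of unrecorded neurons, and an arbitrary random exogenous input. We show that the count probabilities obey inequalities that involve none of these unknowns. If spikes occur singly, then $p_n^2\le 2p_{n-1}p_{n+1}$, and the constant is optimal for every $n$. A Fourier inequality covers networks with synchronous events of at most $m$ spikes. It follows that no such network can reproduce, or approximate arbitrarily well, a compound Poisson law with bounded jumps some of which exceed $m$. We obtain a lower confidence bound for the order of synchrony from a single binned trajectory. It is valid for all these networks without stationarity, and consistent in the compound Poisson assembly model. For $m=1$ we determine the minimax sample size up to constants for independent trials with deterministic input, and its logarithm up to constants for arbitrary input. An example shows that linearity cannot be dropped.

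## 1. Introduction

Cell assemblies in the sense of Hebb [7] are commonly sought through the synchronous firing of their members. Ehm, Staude and Rotter [5] modelled the summed activity of a population as a compound Poisson process whose jumps of size $n$ are $n$-cell events. They recovered the rates of these events from the histogram of the bin counts, a procedure called de-Poissonization or decompounding (Buchmann and Grübel [3]). With rates measured per bin, the count in their model has generating function

$$p(w)=\sum_{n\ge0}p_nw^n=\exp\Big[\sum_{n=1}^M\nu_n(w^n-1)\Big],\qquad \nu_n\ge0,\quad \nu_M>0. \tag{1.1}$$

We call (1.1) an *assembly law of order $M$*.

Their paper closes with an unresolved difficulty. Recurrent connections and shared input create higher-order correlations on their own, and these might be mistaken for assemblies. Indeed, the count of a Hawkes network with deterministic input is also compound Poisson. De-Poissonization then reports events of high order although no two spikes ever coincide.

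Later work has addressed parts of this difficulty. The cumulant test of Staude et al. [14] bounds the order from below within the compound Poisson model, and [13] allows rate fluctuations from a specified family. Pernice et al. [12] and Jovanović et al. [9] compute the correlations and cumulants of a given Hawkes network. Hernández Ruíz [8] derives a restriction on the cumulants of stationary excitatory networks from their cluster representation. In the absence of connections, single-spike counts are mixed Poisson and satisfy classical inequalities (see Klyshko [10]), and certain Hawkes processes can themselves be represented by rate fluctuations [16]. General network counts are not mixed Poisson. We know of no earlier result that separates the laws (1.1) from all of them.

Our framework is the following. There are finitely many units $i$, with counting processes $X_i$. Each event of unit $i$ contributes $a_i\in\{0,\dots,m\}$ spikes to the recorded signal. Thus $a_i=0$ describes an unrecorded neuron, $a_i=1$ a recorded one, and $a_i\ge2$ a group firing synchronously. We assume:

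(A1) The inputs $b_i(t)\ge0$ form an arbitrary measurable random process.

(A2) Given the whole input, $X_i$ has conditional intensity $b_i(t)+\sum_j\int_{s<t}\phi_{ij}(t,s)\,dX_j(s)$. The kernels $\phi_{ij}\ge0$ are deterministic and locally integrable in $t$. Numbers of events and integrated intensities are almost surely finite on bounded intervals.

The data are the increments $Z_1,\dots,Z_L$ of $\sum_i a_iX_i$ across successive bins.

It is convenient to work in a more general setting. Take a standard Borel space $\mathcal X$ of types, a finite kernel $K(x,dy)$, a weight function $a:\mathcal X\to\{0,\dots,m\}$, and a finite random measure $B$. Given $B$, the first generation is a Poisson process of intensity $B$. Each individual $x$ independently has a Poisson process of children with intensity $K(x,\cdot)$. Suppose the population is almost surely finite, and let $Z$ be its total weight. We write $\mathcal N_m$ for the set of all laws of such variables $Z$, and $\mathcal N_m^0$ for those obtained with deterministic $B$.

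Under (A1) and (A2), the conditional law of $Z_l$, given the input and all events before bin $l$, belongs to $\mathcal N_m$. This is the cluster representation of Hawkes and Oakes [6]. The types are pairs (time, unit), and $B$ collects the input and the excitation left by earlier events.

**Problem:** Can an assembly law of order $M>m$ be distinguished from every law in $\mathcal N_m$? If so, how many bins are needed?

Sections 2 and 3 establish the inequalities. Section 4 answers the first question affirmatively, and Section 5 treats tests and sample sizes. Two examples and a discussion follow. The longer proofs are deferred to the appendices.

## 2. Bounding the rates $\nu_n$: a three-term inequality

We begin with two reductions that are used throughout.

First, *weight zero can be eliminated.* For an individual $x$, reveal all its descendants that are reached through individuals of weight zero only and have weight zero themselves. Given these, the first descendants of $x$ with positive weight form a Poisson process with some finite intensity $\xi$. The measures $\xi$ of different individuals of positive weight are independent marks. Taking $(x,\xi)$ as the new type therefore gives another branching process of the same kind. The first generation is treated likewise, which produces a new random $B$. So we may assume $1\le a\le m$.

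Second, each inequality for $p$ in Sections 2 and 3 is preserved under mixing. After the first reduction we may therefore assume that $B$ is deterministic.

Adjoin a root type $\circ$ with $K(\circ,\cdot)=B$, and put $A(x,dy)=e^{-K(y,\mathcal X)}K(x,dy)$. The branching property gives

$$p(w)=p_0\,e^{H_\circ(w)},\qquad H_x(w)=\int w^{a(y)}e^{H_y(w)}\,A(x,dy). \tag{2.1}$$

The $H_x$ are power series with finite nonnegative coefficients and no constant term. Iterating (2.1) from $H^{(0)}_x=0$ gives approximants $H_x^{(d)}$ that increase coefficientwise and agree with $H_x$ up to degree $d$. We refer to induction on $d$ as *induction on depth*. Replacing $A(x,dy)$ by $r^{a(y)}A(x,dy)$ turns $H_x(w)$ into $H_x(rw)$.

**Theorem 1.** *Every $p\in\mathcal N_1$ satisfies*

$$p_n^2\le 2\,p_{n-1}\,p_{n+1}\qquad(n\ge1). \tag{2.2}$$

*Every law in $\mathcal N_1^0$ is compound Poisson, and its jump rates satisfy*

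$$\nu_n^2\le 2\,\nu_{n-1}\,\nu_{n+1}\qquad(n\ge2). \tag{2.3}$$

*In both inequalities the constant 2 is optimal for each $n$.*

For mixed Poisson laws, (2.2) holds with the constant $(n+1)/n$, by the Cauchy–Schwarz inequality. Optimality thus shows that $\mathcal N_1$ is a strictly larger class.

*Proof.* Let $\mathcal T$ be the set of formal series with nonnegative coefficients satisfying (2.2). The inequality at index $n$ is equivalent to

$$p_n\le \frac t2\,p_{n-1}+\frac1t\,p_{n+1}\qquad\text{for all }t>0. \tag{2.4}$$

It is therefore preserved by sums, integrals and coefficientwise limits.

We show that $\mathcal T$ is closed under products, by an induction in the manner of Davenport and Pólya [4]. Let $F=\sum f_nw^n$ and $G=\sum g_nw^n$ belong to $\mathcal T$. At index 1,

$$(f_0g_1+f_1g_0)^2\le 2f_0g_0\,(f_0g_2+f_1g_1+f_2g_0),$$

as required. The shift $SF=(F-f_0)/w$ maps $\mathcal T$ into itself, and

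$$S(FG)=g_0\,SF+F\cdot SG .$$

Suppose that all products of two members of $\mathcal T$ satisfy the inequality at index $n$. Then so does $S(FG)$, which means that $FG$ satisfies it at index $n+1$.

Next, $F\in\mathcal T$ implies $e^{wF}\in\mathcal T$. If $f_1>0$, then $1+wF/N\in\mathcal T$ for large $N$, and the $N$-th power of this series tends to $e^{wF}$. If $f_1=0$, replace $F$ by $F+\eta/(1-w)$ and let $\eta\downarrow0$. Induction on depth in (2.1) now proves (2.2).

For deterministic $B$ in the original process, $Z$ is a Poisson sum of independent family totals, hence compound Poisson. Replacing $B$ by $tB$ multiplies the jump rates by $t$. The resulting probabilities satisfy $p_n/t\to\nu_n$ as $t\downarrow0$, for $n\ge1$. So (2.2) implies (2.3).

For optimality, put $F_1=e^w$ and $F_{j+1}=\exp(\eta_jwF_j)$ with $\eta_j>0$. Each $F_j/F_j(1)$ is the generating function of a feed-forward chain of $j$ types. The series $F_1$ gives equality in (2.2) at index 1. Since $F_{j+1}=1+\eta_jwF_j+O(\eta_j^2)$ coefficientwise, the ratio $p_n^2/(p_{n-1}p_{n+1})$ of $F_{j+1}$ at $n=j+1$ tends to that of $F_j$ at $n=j$ as $\eta_j\downarrow0$. Thus it can be brought arbitrarily close to 2 at any index. The jump rates of $F_{j+1}$ are the coefficients of $\eta_jwF_j$, so (2.3) is optimal too. ∎

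Inequality (2.3) applies directly to the rates estimated in [5]. For a network of single spikes with deterministic input, the rates $\nu_2,\nu_3,\dots$ are either all zero or all positive. Random input and higher orders require a different argument.

## 3. A Fourier inequality

For real $\theta$, define

$$\delta=\min_{1\le j\le m}\operatorname{dist}(j\theta,2\pi\mathbb Z),\qquad \kappa=\kappa_m(\theta)=\frac{\delta^2}{8m}. \tag{3.1}$$

**Theorem 2.** *If the law of $Z$ belongs to $\mathcal N_m$, $r>0$ and $E\,r^Z<\infty$, then*

$$\big|E\,r^Ze^{i\theta Z}\big|\le E\,r^Ze^{-\kappa Z}. \tag{3.2}$$

*In particular, $|Ee^{i\theta Z}|\le Ee^{-\theta^2Z/8}$ for $|\theta|\le\pi$ when $m=1$.*

The proof looks for a region of the complex plane that is invariant under (2.1). This method is familiar from work on zeros of partition functions; see Michelen and Perkins [11] and, for the use of sectors, Bencs et al. [1]. Here the region must be a cone, because nothing is assumed about the strength of the connections.

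*Proof.* The case $\delta=0$ is trivial. Otherwise put $\beta=\delta/4$ and $\tau=\tan\beta$, and consider the closed convex cone

$$W=\{u\in\mathbb C:\ \Re u\ge\tau\,|\Im u|\}.$$

We claim that

$$u\in W,\ \ 1\le j\le m\quad\Longrightarrow\quad 1-e^{j(\kappa+i\theta)-u}\in W. \tag{3.3}$$

Write the exponential as $e^{y+i\psi}$ with $|\psi|\le\pi$. By (3.1), $|\Im u|\ge\delta-|\psi|$ and $j\kappa\le\delta^2/8\le\tau\delta/2$. Hence

$$y=j\kappa-\Re u\le\tau\,(|\psi|-\delta/2).$$

Concavity of $\log\cos$ gives $\cos t\le e^{-\tau(t-\beta)}\cos\beta$ for $|t|<\pi/2$, and this bound is trivial for $\pi/2\le t\le\pi$. Taking $t=|\psi|-\beta$, we obtain

$$\cos\psi+\tau|\sin\psi|=\frac{\cos(|\psi|-\beta)}{\cos\beta}\le e^{-\tau(|\psi|-\delta/2)}\le e^{-y}.$$

This is (3.3).

Now let $s=re^{-\kappa}$. For every $x$ with $H_x(r)<\infty$, put $U_x=H_x(s)-H_x(re^{i\theta})$. For such $x$ we also have $H_y(r)<\infty$ for $A(x,\cdot)$-almost all $y$, and

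$$U_x=\int s^{a(y)}e^{H_y(s)}\Big(1-e^{a(y)(\kappa+i\theta)-U_y}\Big)A(x,dy).$$

The same relation links successive approximants, starting from $0\in W$. Induction on depth and (3.3) give $U_x\in W$. In particular $\Re U_\circ\ge0$, which is (3.2). ∎

The argument used only the form of (2.1), so it applies to any finite kernel $A$. One consequence is that network histograms are smooth on the Poisson scale $\sqrt n$.

**Corollary.** *For each $j\ge0$ there is an absolute constant $C_j$ such that the $j$-th backward differences of every $p\in\mathcal N_1$ satisfy $|\nabla^jp_n|\le C_j\,n^{-(j+1)/2}$ for $n\ge1$.*

*Proof.* In (2.1), retain $N$ generations and only the types $y$ with $K(y,\mathcal X)\le N$. The resulting functions $p_0e^{H}$ are entire and increase coefficientwise to $p$. By the preceding proof they have modulus at most 1 on the closed curve $w=e^{\theta^2/8+i\theta}$, $|\theta|\le\pi$. Cauchy's formula on this curve bounds the $n$-th coefficient of $(1-w)^jp_0e^H$ by a constant times $\int|\theta|^je^{-n\theta^2/8}\,d\theta$. Let $N\to\infty$. ∎

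Weak assemblies may violate (3.2) only for large $r$. There the inequality cannot be checked from data, since very rare large counts may dominate $E\,r^Z$ or make it infinite. We need a version that involves only finitely many probabilities. Put $C_0=e^{21}$.

**Theorem 3.** *For every $p\in\mathcal N_m$, all real $\theta$, all $r>0$ and all integers $k\ge2m$,*

$$\Big|\sum_{n\le k}p_nr^ne^{in\theta}\Big|\ \le\ \sum_{n\le k}p_nr^ne^{-\kappa n}+p_0+\sum_{k<n<8k}p_n(C_0r)^n . \tag{3.4}$$

No moment condition is required. The proof is given in Appendix A.

## 4. Separation from assembly laws

Let $\mathcal K_m$ be the set of probability laws satisfying all the inequalities (3.4). It is convex and contains $\mathcal N_m$.

**Lemma.** *Let $p=p_0e^H$ be a compound Poisson law, $r\ge1$, and $k\ge\max\{2m,\ H(eC_0r)+1\}$. Suppose that for some $\theta$*

$$\Delta:=\Re H(re^{i\theta})-H(re^{-\kappa})\ge2 .$$

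*Then for every $q\in\mathcal K_m$,*

$$\max_{n<8k}|p_n-q_n|\ \ge\ \frac{p_0}{8k\,(C_0r)^{8k}} . \tag{4.1}$$

*Proof.* Let $V(p)$ denote the left side of (3.4) minus the right side. The choice of $k$ gives

$$\sum_{n>k}p_n(C_0r)^n\le p_0\,e^{H(eC_0r)-k}\le p_0/e .$$

Therefore

$$V(p)/p_0\ \ge\ e^{H(re^{-\kappa})}(e^\Delta-1)-1-2/e\ \ge\ 1 .$$

On the other hand $V(q)\le0$, and $|V(p)-V(q)|\le(C_0r)^{8k}\sum_{n<8k}|p_n-q_n|$. ∎

**Theorem 4.** *An assembly law of order $M$ belongs to $\mathcal N_m$ if $m\ge M$. If $m<M$, it has positive total variation distance from $\mathcal K_m$, and hence from $\mathcal N_m$. The separation is already present in finitely many of the probabilities $p_n$.*

*Proof.* For $m\ge M$, take a process without offspring. For $m<M$, take $H(w)=\sum\nu_nw^n$ and $\theta=2\pi/M$. Then $\kappa>0$, and as $r\to\infty$,

$$\Delta=\nu_Mr^M(1-e^{-M\kappa})+O(r^{M-1})\to\infty .$$

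The lemma applies for large $r$. ∎

Thus *the order of an assembly law cannot be lowered by any combination of linear recurrent excitation, unrecorded neurons and rate fluctuations, even in the limit of infinitely large networks.*

## 5. Tests

Let $\mathcal H_m$ be the hypothesis that $(Z_l)$ is adapted to a filtration $(\mathcal F_l)$ under which the conditional law of each $Z_l$, given $\mathcal F_{l-1}$, belongs to $\mathcal N_m$. It covers independent trials, and also a single trajectory of any network satisfying (A1) and (A2).

Let $\widehat p_n$ be the relative frequency of the count $n$ in the first $L$ bins. Fix $\alpha\in(0,1/2)$, and form the band of all laws $q$ such that

$$|q_n-\widehat p_n|\le u_{n,L}:=\Big(\frac{\log(8(n+1)^2L^2/\alpha)}{2L}\Big)^{1/2}\qquad\text{for all }n\ge0. \tag{5.1}$$

Reject $\mathcal H_m$ if the band does not meet $\mathcal K_m$. Let $\widehat m_L$ be the least $m\geq1$ that is not rejected.

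**Theorem 5.** *Under $\mathcal H_m$, the probability that $\widehat m_L\le m$ for all $L$ is at least $1-\alpha$. If the counts are independent with a common assembly law of order $M$, then almost surely $\widehat m_L=M$ for all large $L$.*

*Proof.* Under $\mathcal H_m$, the average $\bar p$ of the first $L$ conditional laws belongs to $\mathcal K_m$, by convexity. The Azuma–Hoeffding inequality gives

$$P\big(|\widehat p_n-\bar p_n|>u_{n,L}\big)\le\frac{\alpha}{4(n+1)^2L^2}.$$

These bounds sum over $n$ and $L$ to less than $\alpha$, which proves the first claim.

Under an assembly law $p$ we have $\bar p=p$. By the Borel–Cantelli lemma, $p$ lies in the band for all large $L$, so $\mathcal H_M$ is eventually not rejected. Since $u_{n,L}\to0$ for each $n$, Theorem 4 shows that every $m<M$ is eventually rejected. ∎

We now consider the case $m=1$, that is, the question whether there are assemblies at all. Fix $M\ge2$ and $\Lambda>0$. Let $\mathcal A(\varepsilon)$ consist of the assembly laws of order at most $M$ with

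$$\sum_{n\ge1}\nu_n\le\Lambda,\qquad\sum_{n\ge2}\nu_n\ge\varepsilon .$$

For a given null hypothesis, let $L(\varepsilon)$ be the least sample size at which some level $\alpha$ test has power at least $1-\alpha$ against independent samples from every law in $\mathcal A(\varepsilon)$.

**Theorem 6.** *The following hold as $\varepsilon\downarrow0$, with constants depending only on $M$, $\Lambda$ and $\alpha$.*

*(a) For the null hypothesis of independent counts with a common law in $\mathcal N_1^0$,*

$$L(\varepsilon)\asymp\varepsilon^{-2M}.$$

*(b) For the null hypothesis $\mathcal H_1$,*

$$\log L(\varepsilon)\asymp\varepsilon^{-1}\log(1/\varepsilon),$$

*and the test (5.1) attains this order.*

*(c) There is $c>0$ such that the upper bound in (b) also holds against independent samples from the following embedded assemblies. The first generation has events of weight $n$ at rates $\nu_n$ as in $\mathcal A(\varepsilon)$. All later events have weight one, and $K(x,\mathcal X)\le c\varepsilon$ for all $x$.*

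The proof is in Appendix B. The lower bound in (b) uses rate fluctuations only. Once these are admitted, admitting every linear excitatory network as well costs at most a constant factor in $\log L$.

## 6. Two examples

**A pronounced assembly.** Example 2 of [5] has, per bin, $\nu_1=0.75$ and $\nu_7=0.035$, with $L=12000$. The expected numbers of bins with 6, 7 and 8 spikes are about 1.4, 192 and 144. The ratio $p_7^2/(p_6p_8)$ is about 189, whereas Theorem 1 allows at most 2.

For such data it is better to use (2.4) directly than the conservative band (5.1). Fix in advance

$$f=1_{\{7\}}-5\cdot1_{\{6\}}-\tfrac1{10}1_{\{8\}}.$$

Under $\mathcal H_1$, the product $\prod_l(1+f(Z_l)/10)$ is a nonnegative supermartingale. It therefore ever exceeds $1/\alpha$ with probability at most $\alpha$. In the example its expected logarithm is about 16, against a threshold of about 3 at the 5% level.

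**Nonlinear excitation.** Theorem 4 fails if excitation is merely monotone. Bender and Canfield [2] proved that if $1,x_1,x_2,\dots$ is nonnegative and log-concave without internal zeros, then the derivatives at zero of $\exp(\sum_jx_jw^j/j)$ form a log-convex sequence. Hence $g(n)=n!\,p_n$ is log-convex for every assembly law such that $1,\nu_1,2\nu_2,\dots,M\nu_M$ is positive and log-concave. For $M=2$ the condition is $2\nu_2\le\nu_1^2$.

Rescale the bin to $[0,1]$, and reweight a unit Poisson process $\Pi$ by the density $e\cdot g(\Pi(1))$. The count then has law $p$, and all spikes are single. At time $t$, after $n$ spikes, the new intensity is

$$\frac{v(t,n+1)}{v(t,n)},\qquad v(t,n)=E\,g\big(n+\Pi(1-t)\big).$$

Mixtures of log-convex sequences are log-convex, so this intensity is nondecreasing in $n$. A single self-exciting unit with a nonlinear, time-dependent response thus imitates these assembly laws exactly.

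## 7. Discussion

For linear excitatory networks, the concern raised in [5] has a definite answer. Structural correlations can have every order, but they leave restrictions on the count histogram that every assembly law of order at least two violates. Checking these restrictions requires no spike sorting, no estimate of connectivity and no stationarity.

The price depends on what is known about the input. It is polynomial in $1/\varepsilon$ for repeatable input and exponential for arbitrary input. Weak assemblies are therefore, in the worst case, out of practical reach unless the input is controlled. Pronounced ones can be certified at ordinary sample sizes. The constant in Theorem 3 is very crude, and applications should begin with (2.2), or with (3.2) for $r\le1$.

There are three limitations. First, inhibition and refractoriness lie outside (A2), and Section 6 shows that some restriction on the dynamics is unavoidable. Rejection means that there is synchrony beyond order $m$ or a departure from (A1) and (A2). Second, power has been proved for assembly laws and for the weakly coupled models of Theorem 6(c), but not for assemblies embedded in arbitrary networks. Third, the optimal sample sizes for $m\ge2$ remain open.

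## Appendix A: Validity of the truncated inequality

We prove Theorem 3. Absorb $r$ into $A$, so that $r=1$. Write $F_x=e^{H_x}$ and $F=F_\circ$. Let $[G]_n$ denote the $n$-th coefficient of a series $G$, and let $\preceq$ denote coefficientwise inequality.

The series $F$ may diverge at 1. We prune the branching process until it converges, and then bound what was removed by higher coefficients of $F$.

**A.1. Pruning.** Put $R=e^{20}$, and assign to each type, including the root, the cost

$$c(x)=\sum_{n\le k}[H_x]_nR^n .$$

Since $1\le a\le k$, (2.1) gives $A(x,\mathcal X)\le c(x)/R$. An individual is retained if the total cost along its ancestral line, itself included, is at most $4k$. Formally, for a remaining budget $b\in[0,4k]$ define

$$\widetilde H_{x,b}=\int w^{a(y)}\,\widetilde F_{y,b}\,A(x,dy),\qquad
\widetilde F_{y,b}=\begin{cases}\exp \widetilde H_{y,\,b-c(y)},&c(y)\le b,\\ 0,&c(y)>b,\end{cases}$$

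and let $\widetilde F=\widetilde F_{\circ,4k}$. This is a recursion of the form (2.1) with types $(x,b)$. Clearly $\widetilde H_{x,b}\preceq H_x$ and $\widetilde F\preceq F$.

**A.2. The pruned series has a small tail.** Put $\eta=R^{-k/2}=e^{-10k}$. We show by induction on depth that

$$t(x,b):=\sum_{n>k}[\widetilde H_{x,b}]_n\le\eta\,c(x)\,e^{2b}. \tag{A.1}$$

The costs are kept fixed during the induction, and the claim is trivial at depth zero.

Let $c=c(y)\le b$. The induction hypothesis gives

$$t:=t(y,b-c)\le\eta\, c\,e^{2b-2c}\le\eta\,e^{2b-c}\le1 .$$

Split $\widetilde H_{y,b-c}=G_1+G_2$ into its parts of degree at most $k$ and greater than $k$. Then $G_1(R)\le c$ and $G_2(1)=t$. From $\widetilde F_{y,b}=e^{G_1}+e^{G_1}(e^{G_2}-1)$ we get

$$\sum_{n>k/2}[\widetilde F_{y,b}]_n\le R^{-k/2}e^c+2te^c\le3\eta\,e^{2b}. \tag{A.2}$$

As $a(y)\le k/2$, integration over $y$ gives $t(x,b)\le3\eta e^{2b}c(x)/R$. This proves (A.1) for all approximants, and monotone convergence gives it in the limit.

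Applying (A.2) to the root yields

$$T:=\sum_{n>k}[\widetilde F]_n\le3e^{-2k}\le\tfrac12 . \tag{A.3}$$

In particular $\widetilde F(1)<\infty$, and the proof of Theorem 2 gives

$$|\widetilde F(e^{i\theta})|\le\widetilde F(e^{-\kappa}). \tag{A.4}$$

Both statements are trivial if the root itself is removed.

**A.3. The removed part.** For a path $\pi=(x_0,\dots,x_d)$ with $x_0=\circ$ and $d\ge0$, put

$$|\pi|=\sum_{i=1}^da(x_i),\qquad Q_\pi=\sum_{i=0}^dH_{x_i},\qquad d\pi=\prod_{i=1}^dA(x_{i-1},dx_i).$$

Integrals over paths include summation over $d$. Call $\pi$ *heavy* if $\sum_{i=0}^dc(x_i)>4k$.

If $0\preceq G'\preceq G$, then $e^G-e^{G'}\preceq e^G(G-G')$. Thus for $c(x)\le b$,

$$F_x-\widetilde F_{x,b}\preceq F_x\int w^{a(y)}\big(F_y-\widetilde F_{y,\,b-c(x)}\big)A(x,dy).$$

For $c(x)>b$ the left side equals $F_x$. Each iteration of this relation raises the lowest degree of the remainder, so

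$$F-\widetilde F\preceq\int_{\text{heavy}}w^{|\pi|}e^{Q_\pi}\,d\pi . \tag{A.5}$$

For the integral over all paths we have

$$\int w^{|\pi|}e^{Q_\pi}\,d\pi\preceq F+w\frac{dF}{dw}. \tag{A.6}$$

Indeed, put $D_x=F_x+w\,dF_x/dw$. Differentiating (2.1) and using $a\ge1$ gives $D_x\succeq F_x+F_x\int w^{a(y)}D_y\,A(x,dy)$. Iteration yields (A.6).

Fix a heavy path, and let $Q$ be the part of $Q_\pi$ of degree at most $k$. Then $RQ'(R)\ge Q(R)>4k$, so there is $s\in(0,R)$ with $sQ'(s)=4k$. The compound Poisson variable with generating function $e^{Q(sw)-Q(s)}$ has mean $4k$ and variance at most $4k^2$. By Chebyshev's inequality it lies strictly between $k$ and $7k$ with probability at least $5/9$. Consequently

$$\begin{aligned}
\sum_{n\le k}[e^{Q_\pi}]_n&\le\max(1,s^{-k})\,e^{Q(s)}\\
&\le2\max(1,s^{-k})\sum_{k<n<7k}[e^Q]_ns^n\ \le\ 2\sum_{k<n<7k}[e^{Q_\pi}]_nR^n .
\end{aligned}$$

It follows that

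$$\sum_{n\le k}[w^{|\pi|}e^{Q_\pi}]_n\le2\sum_{k<n<8k}[w^{|\pi|}e^{Q_\pi}]_nR^n .$$

For $|\pi|\le k$ this is a shift of the index, and for $|\pi|>k$ the left side vanishes. Integrating over heavy paths and using (A.5) and (A.6), we obtain

$$D:=\sum_{n\le k}[F-\widetilde F]_n\le2\sum_{k<n<8k}(n+1)R^n[F]_n\le\sum_{k<n<8k}C_0^n[F]_n. \tag{A.7}$$

**A.4. Conclusion.** By (A.4),

$$\Big|\sum_{n\le k}[F]_ne^{in\theta}\Big|\le D+T+\widetilde F(e^{-\kappa})\le D+2T+\sum_{n\le k}[F]_ne^{-\kappa n}.$$

Insert (A.3) and (A.7), and multiply by $p_0$. This gives (3.4). ∎

## Appendix B: Evaluation of the sample sizes

We prove Theorem 6. Positive constants $c$ and $C$ depend only on $M,\Lambda,\alpha$ and may change from line to line. Throughout, $\varepsilon$ is small and $\lambda=\Lambda/2$.

**B.1. Upper bound in (a).** Let $p\in\mathcal A(\varepsilon)$ and $q\in\mathcal N_1^0$ have jump rates $\nu_n$ and $\nu_n'$, and put $d=\max_{n\le M+1}|p_n-q_n|$. We show that $d\ge c\varepsilon^M$.

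The rate $\nu_n=[\log p]_n$ is a polynomial in $p_1/p_0,\dots,p_n/p_0$; these are the de-Poissonization formulae of [5]. Since $p_0\ge e^{-\Lambda}$, we have $|\nu_n-\nu_n'|\le Cd$ for $n\le M+1$ whenever $d\le e^{-\Lambda}/2$.

If $d$ exceeds a small constant times $\varepsilon$, there is nothing to prove. Otherwise $\nu_1'\le\Lambda+1$, and $\nu_j'\ge\varepsilon/(2M)$ for some $j\in\{2,\dots,M\}$. By (2.3), the sequence $\beta_n=2^{n(n-1)/2}\nu_n'$ is positive and log-convex. Hence

$$\beta_{M+1}\ge\beta_j^{M/(j-1)}\,\beta_1^{\,1-M/(j-1)}\ge c\varepsilon^M .$$

As $\nu_{M+1}=0$, this gives $d\ge c\varepsilon^M$.

Reject when $(\widehat p_0,\dots,\widehat p_{M+1})$ is at least half this distance from every null law. By Chebyshev's inequality, $C\varepsilon^{-2M}$ observations suffice.

**B.2. Lower bound in (a).** Put $t=\varepsilon/\lambda$. Let the first generation have mean size $\lambda e^t$, and let each of its members have a Poisson($t$) number of childless children. This defines $q\in\mathcal N_1^0$ with rates $\nu_n'=\lambda t^{n-1}/(n-1)!$. Keeping only the rates with $n\le M$ gives $p\in\mathcal A(\varepsilon)$. For $w\ge0$, the omitted part satisfies

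$$\rho(w):=\sum_{n>M}\nu_n'w^n\le\lambda t^Mw^{M+1}e^{tw}.$$

The recursion $np_n=\sum_jj\nu_jp_{n-j}\ge\lambda p_{n-1}$ gives $p_{n-j}\le(n/\lambda)^jp_n$. Since $q(w)=p(w)e^{\rho(w)-\rho(1)}$,

$$e^{-\rho(1)}\le q_n/p_n\le e^{\rho(n/\lambda)} .$$

Thus $|q_n/p_n-1|\le Ct^M(1+n)^{M+1}$ for $n\le\lambda t^{-1/2}$. Every moment of $p$ and $q$ is bounded uniformly in $t$, so both laws give mass $O(t^{2M})$ to larger $n$. Their squared Hellinger distance is therefore $O(\varepsilon^{2M})$, and distinguishing them requires $L\ge c\varepsilon^{-2M}$.

**B.3. Upper bound in (b).** Write $P(w)=\sum\nu_nw^n$ for a law in $\mathcal A(\varepsilon)$. Define $r_0>1$ by

$$\max_{n\ge2}\nu_nr_0^{\,n-1}=\Lambda+1 .$$

Then $r_0\le M(\Lambda+1)/\varepsilon$ and $P(r_0)\le M(\Lambda+1)r_0$.

Put $D=4M^2$, and consider the radii $r_0D^{3i}$ for $1\le i\le M^2$. The ratio of two given nonzero terms of $P$ lies in $[1/D,D]$ for at most one of these radii. So at one of them, say $r$, the largest term $t=\nu_jr^j$ is at least $D$ times every other term. Since $t\ge(\Lambda+1)r$, we have $j\ge2$ and $t\ge D$.

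Take $\theta=2\pi/j$. Then $j\kappa=\pi^2/(2j)\ge2/M$, and

$$\Delta\ge t\Big(1-e^{-j\kappa}-\frac{2M}D\Big)\ge\frac t{2M}\ge4 . \tag{B.1}$$

Both $r$ and $P(eC_0r)$ are at most $C/\varepsilon$. The lemma of Section 4 therefore applies with $k\le C/\varepsilon$, and the right side of (4.1) is at least $\exp(-C\varepsilon^{-1}\log(1/\varepsilon))$.

With probability at least $1-\alpha$, the true law lies in the band (5.1). On that event the test rejects once $2u_{8k,L}$ is smaller than this separation. This holds when $\log L\ge C\varepsilon^{-1}\log(1/\varepsilon)$.

**B.4. Proof of (c).** Keep $r$, $\theta$ and $t$ from B.3, and put $s=eC_0r\le C/\varepsilon$. Suppose $K(x,\mathcal X)\le\eta$ for all $x\in\mathcal X$, where $e\eta s\le1$. Induction on depth gives $H_x(s)\le e\eta s$ for $x\ne\circ$. Since

$$H_\circ(w)=\int w^{a(x)}e^{H_x(w)-K(x,\mathcal X)}\,B(dx),$$

we have $|H_\circ(w)-P(w)|\le C\eta s\,P(|w|)$ for $|w|\le s$.

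If $\eta\le c\varepsilon$ with $c$ small enough, the factor $C\eta s$ is at most $1/(16M)$. As $P(r)\le2t$, replacing $P$ by $H_\circ$ in (B.1) leaves $\Delta\ge t/(4M)\ge2$. Also $H_\circ(s)\le2P(s)$ and $p_0\ge e^{-\Lambda}$. The rest of B.3 is unchanged.

**B.5. Lower bound in (b).** We use moment matching by Gaussian quadrature, a standard device (see Wu and Yang [15]). Let $p$ have rates $\nu_1=\lambda$ and $\nu_2=\varepsilon$. With $\xi$ standard normal,

$$p_n=e^{-\lambda-\varepsilon}\,E(\lambda+\sqrt{2\varepsilon}\,\xi)^n/n! .$$

Put $J=\lfloor\lambda^2/(8\varepsilon)\rfloor$, and let $\xi_j$ and $\omega_j$ be the nodes and weights of the $J$-point Gaussian quadrature for $\xi$. This rule is exact for polynomials of degree less than $2J$. It underestimates the integral of a function whose $2J$-th derivative is positive, and its nodes satisfy $|\xi_j|\le2\sqrt J$. Hence

$$\lambda_j:=\lambda+\sqrt{2\varepsilon}\,\xi_j\ge0,\qquad\sum_j\omega_je^{\lambda_j-\lambda-\varepsilon}\le1 .$$

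Let $q$ be the Poisson mixture that gives mass $\omega_je^{\lambda_j-\lambda-\varepsilon}$ to the intensity $\lambda_j$, and the remaining mass to intensity zero. Independent counts with law $q$ satisfy $\mathcal H_1$.

By exactness of the quadrature, $q_n\ge p_n$ for $n<2J$. The total variation distance between $p$ and $q$ is therefore at most $\sum_{n\ge2J}p_n$. A count of $2J$ or more requires at least $J$ jumps, so this sum is at most $\Lambda^J/J!$. Any test with both error probabilities at most $\alpha$ thus needs

$$L\ge(1-2\alpha)\,J!\,\Lambda^{-J}\ge\exp\big(c\,\varepsilon^{-1}\log(1/\varepsilon)\big).\qquad∎$$
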